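# On the Price of Hidden Low Rank in Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $N$ experts over $T$ rounds when the adversarial loss matrix has low-dimensional structure that the learner does not know. Hazan, Koren, Livni and Mansour (2016) asked whether the regret rates of the stochastic setting survive for three such structures: rank $r$, rank $r$ up to entrywise error $\epsilon$, and bounded max-norm. We show that none of the three does, and we find the rates that replace them.

For rank $r$, the minimax regret is of order $\min\{T,\sqrt{T\log N},\sqrt{rT\log 2r}\}$, which improves both the known upper bound and the known lower bound. Entrywise error costs $\epsilon\sqrt{rT\log N}$ rather than $\epsilon\sqrt{T\log N}$. This is tight up to a power of $\log\log N$ when $\log N\le T$ and $\epsilon\sqrt r\le1$. For max-norm one and arbitrarily many experts, the minimax regret is $(\pi+o(1))\,T/\log T$.

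Our low-rank algorithm adapts an idea from the analysis of principal component regression by Agarwal, Shah, Shen and Song: approximate low rank forces a sparse linear synthetic control to exist. We show that such controls can be built online, with past rounds as donors.

## 1 Introduction

Many sequential decision problems offer a very large number of actions whose losses are driven by a few latent factors. The standard regret guarantee, of order $\sqrt{T\log N}$, ignores this structure. When the factors are known, $\log N$ can be replaced by their number. Usually they are not known, and they explain the losses only approximately.

A parallel difficulty arises in regression with corrupted covariates. Agarwal, Shah, Shen and Song [1] show that low rank permits good prediction there without a model of the corruption. Their learner sees all the covariates at once. We carry their approach to a learner that sees one column at a time, and we quantify what the delay costs.

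### 1.1 Problem Statement

Let $Z\in[-1,1]^{N\times T}$ be a loss matrix with columns $z_1,\dots,z_T$, where $N,T\ge2$. In round $t$, the learner chooses $x_t$ in the probability simplex $\Delta_N$ and then observes $z_t$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T\langle x_t,z_t\rangle-\min_{i\in[N]}\sum_{t=1}^T Z_{it}.$$
Throughout, we write
$$n=\min\{T,\lfloor\log_2N\rfloor\}.$$
With no further structure, the optimal regret is of order $\sqrt{nT}$ and is attained by exponential weights [7].

**Goal.** For a class of loss matrices, we want the *minimax regret* $\inf\sup_Z\mathbb E[\mathrm{Reg}]$. The infimum is over possibly randomized learners that know the class and its parameters, but no factorization of $Z$.

**Three questions.** Hazan, Koren, Livni and Mansour [13] asked whether the following guarantees are achievable.

- **(Q1)** Regret $O(\sqrt{rT})$ when $Z$ has rank $r$.
- **(Q2)** Regret $O(\sqrt{rT}+\epsilon\sqrt{T\log N})$ when $Z$ is entrywise within $\epsilon$ of a matrix of rank $r$.
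- **(Q3)** Regret $O(\sqrt T)$ when $Z$ has max-norm at most one, that is, $Z_{it}=\langle u_i,v_t\rangle$ for vectors in a Euclidean unit ball of any dimension.

Koren and Livni [15] obtained $O(\sqrt{rT\log T})$ for (Q1), which left a logarithmic gap. To our knowledge, (Q2) and (Q3) have remained open.

### 1.2 Contributions

**A hidden subspace costs a factor $\sqrt{\log r}$.** For rank $r$, we determine the minimax regret up to absolute constants for all $N,T,r$ (Corollary 3.1). The $\log T$ of [15] can be reduced to $\log 2r$, and no further. The lower bound comes from a recursive construction that forces order $r\log r$ unpredictable outcomes within rank $r$.

**Entrywise error is amplified by $\sqrt r$.** We give an algorithm with regret $O(\sqrt{rT\log2r}+\epsilon\sqrt{rnT})$. Together with exponential weights, it is minimax optimal up to a factor $O(\log^{3/2}2n)$ for all parameters (Theorem 3.1). In particular, the bound in (Q2) fails by a polynomial factor in $r$.

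**Bounded max-norm gives barely sublinear regret.** With arbitrarily many experts, the minimax regret in (Q3) is asymptotic to $\pi T/\log T$ (Theorem 3.2).

### 1.3 Organization of Paper

Section 2 describes the low-rank algorithm, and Section 3 states the results. Appendix A discusses earlier work. The remaining appendices contain the proofs.

## 2 Learning with Synthetic Controls

The learner keeps a growing collection of vectors in $\mathbb R^N$, called *donors*. Let $F_t$ be the matrix whose columns are the donors held at the end of round $t$, and let $F_0$ be the initial, possibly empty, collection.

**Definition 2.1 (Donor rule).** A donor rule appends finitely many columns to $F_{t-1}$ to form $F_t$, using only $z_1,\dots,z_t$. It has *cost* $W$ and *tolerance* $\tau$ on $Z$ if:

1. the columns $f$ of $F_T$ satisfy $\sum_f\|f\|_\infty^2\le W$;
2. for each $t$, there is $\beta_t$ with $\|\beta_t\|_2\le1$ and $\|z_t-F_t\beta_t\|_\infty\le\tau$.

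We call $F_t\beta_t$ a *synthetic control* for round $t$.

**Algorithm.** Given a donor rule and bounds $W>0$ and $\tau\ge0$, set $\lambda=\sqrt{T/W}$. Set $\mu=\frac\tau2\sqrt{T/n}$ if $n<T$, and $\mu=0$ if $n=T$. Define
$$\Phi_t(x)=\Big\langle x,\sum_{s\le t}z_s\Big\rangle+\frac\lambda2\|F_t^\top x\|_2^2+\mu\sum_{i=1}^Nx_i\log(Nx_i).$$
In round $t$, play any minimizer $x_t$ of $\Phi_{t-1}$ over $\Delta_N$.

**Intuition.** The quadratic term stabilizes the learner against the part of $z_t$ that the donors explain. The entropy term handles the residual, so only the residual pays for $\log N$.

**Proposition 2.1.** *If the donor rule has cost $W$ and tolerance $\tau$ on $Z$, then*
$$\mathrm{Reg}\le3\sqrt{WT}+2\tau\sqrt{nT}.$$

The proof is in Appendix C.

### 2.1 Connecting Donor Rules to Principal Component Regression

We use three observations from [1].

- In a nearly low-rank matrix, few units can lie outside the span of the others. An approximate linear synthetic control therefore exists and need not be postulated (their Section 4.2).
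- Low rank allows the weights to be replaced by sparse ones (their Proposition 3.4).
- Corruption of the regressors enters the prediction error multiplied by the $\ell_1$-norm of the weights (their Theorem 3.1).

Here the units are rounds. A control with $O(r)$ nonzero weights and $\|\beta\|_2\le1$ has $\|\beta\|_1=O(\sqrt r)$, so corrupted donors yield tolerance $O(\epsilon\sqrt r)$. We do not use singular value thresholding, since an entrywise error $\epsilon$ can have operator norm $\epsilon\sqrt{NT}$.

## 3 Main Results

**Notations.** For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. Logarithms are natural unless marked otherwise, and $H_k=\sum_{j\le k}1/j$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 3.1 Key Modeling Assumptions

We always assume $\|Z\|_\infty\le1$, together with one of the following.

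**Property 3.1 (Approximate low rank).** $Z=A+E$, where $\mathrm{rank}(A)\le r$ and $\|E\|_\infty\le\epsilon$. Here $r\ge1$ is an integer and $\epsilon\in[0,1]$.

**Property 3.2 (Bounded max-norm).** $Z_{it}=\langle u_i,v_t\rangle$ for vectors with $\|u_i\|_2\le1$ and $\|v_t\|_2\le\gamma$.

Let $\mathcal R(r,\epsilon)$ and $\mathcal R_{\max}(\gamma)$ be the corresponding minimax regrets. Our algorithms are deterministic, so the upper bounds also hold against adaptive adversaries. The lower bounds use oblivious adversaries.

### 3.2 Online Synthetic Controls Exist

The simplest rule keeps each round that it cannot yet explain.

**Lemma 3.1 (Corrupted donors).** *Let Property 3.1 hold, let $\delta\in(0,1]$, and put $\tau=3\epsilon\sqrt r+\delta$. Starting with no donors, append $z_t$ whenever no $\beta$ with $\|\beta\|_2\le1$ satisfies $\|z_t-F_{t-1}\beta\|_\infty\le\tau$. This rule has tolerance $\tau$ and appends at most $r\log_{3/2}(1+16r^2/\delta^2)$ donors.*

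For exact rank, a better choice of donors removes the dependence on $\delta$.

**Lemma 3.2 (Exact donors).** *There is a donor rule with the following guarantee. On any sequence in $[-1,1]^N$ whose span has dimension at most $r$, it has tolerance $0$ and appends at most $4r\log_2(2r)$ donors, all in $[-1,1]^N$.*

Combining the two rules across scales gives the statement we need.

**Proposition 3.1.** *For every $\delta>0$, there is a donor rule with cost $Cr\log2r$ and tolerance $2\max\{3\epsilon\sqrt r,\delta\}$ on every $Z$ satisfying Property 3.1.*

The three proofs are in Appendix D.

*Interpretation.* The cost does not depend on $N$, $T$, $\epsilon$ or $\delta$. No condition on the spectrum of $A$ is needed.

### 3.3 Regret under Approximate Low Rank

**Theorem 3.1.** *For all $N,T\ge2$, $r\ge1$ and $\epsilon\in[0,1]$,*
$$c\sqrt{T\min\Big\{n,\ r\log2r+\frac{\epsilon^2rn}{\log^32n}\Big\}}\ \le\ \mathcal R(r,\epsilon)\ \le\ C\sqrt{T\min\big\{n,\ r\log2r+\epsilon^2rn\big\}}.$$

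The proof is in Appendix F. The next two corollaries follow by substitution.

**Corollary 3.1.** *If $\epsilon^2n\le\log2r$, and in particular if $\epsilon=0$, then*
$$\mathcal R(r,\epsilon)\asymp\min\big\{T,\ \sqrt{T\log N},\ \sqrt{rT\log2r}\big\}.$$

*Interpretation.* The rate in (Q1) is not achievable. It fails by a factor of order $\sqrt{\log 2r}$ once $T$ and $\log N$ exceed $r\log2r$.

**Corollary 3.2.** *Let $N=2^{r^2}$, $T\ge r^2$ and $\epsilon=r^{-1/2}$. Then $\sqrt{rT}+\epsilon\sqrt{T\log N}\le2\sqrt{rT}$, whereas*
$$\mathcal R(r,\epsilon)\ge\frac{c\,r\sqrt T}{\log^{3/2}2r}.$$

*Interpretation.* The answer to (Q2) is negative. The factor $\sqrt r$, which enters our analysis through $\|\beta\|_1$, is paid by every learner up to logarithms.

**Example: generalized factor model.** Suppose $Z_{it}=g(\theta_i,\rho_t)$, where $g$ and the latent variables are unknown and each $g(\cdot,\rho)$ is $(\zeta,\mathcal L)$-Hölder on $[0,1)^K$. By Proposition 3.3 of [1], Property 3.1 holds with $r=O(\delta^{-K})$ and $\epsilon=\mathcal L\delta^\zeta$ for every small $\delta>0$. Taking $\delta=T^{-1/(2\zeta)}$ gives regret $O(T^{1/2+K/(4\zeta)}\sqrt{\log T})$ for any number of experts, with constants depending on $\zeta,K,\mathcal L$. We do not claim that this exponent is optimal.

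### 3.4 Beyond Low Rank: Bounded Max-Norm

Property 3.2 calls for a different algorithm. Fix an integer $M\ge2$. For $k\ge1$, put $w_k=\max\{1/k-1/M,0\}$, so that $\sum_{k\ge1}w_k=H_M-1$. Define the discounted leaders
$$i_s\in\arg\min_{i\in[N]}\sum_{1\le t<s}w_{s-t}Z_{it},$$
with $i_s=1$ for $s\le1$. In round $t$, play the mixture of past leaders
$$x_t=\frac1{H_M-1}\sum_{k\ge1}w_k\,e_{i_{t-k}},\tag{1}$$
where $e_i$ is the $i$-th standard basis vector.

**Theorem 3.2.** *Under Property 3.2, algorithm (1) satisfies*
$$\mathrm{Reg}\le\frac{\gamma(\pi T+M)}{H_M-1}.$$
*Conversely, let $a=\min\{1,\pi\gamma/(H_n+3\pi)\}$. Then $\mathcal R_{\max}(\gamma)\ge\frac a2\sqrt{nT}$ for all $N$, and $\mathcal R_{\max}(\gamma)\ge aT$ if $N\ge2^T$. Consequently, for fixed $\gamma>0$ and $T\to\infty$,*
$$\sup_N\mathcal R_{\max}(\gamma)=(\pi+o(1))\frac{\gamma T}{\log T}.$$

The proof is in Appendix G.

*Interpretation.* The answer to (Q3) is negative. For any $N$, max-norm one improves on exponential weights by at most a factor $O(\log 2n)$. It nevertheless guarantees sublinear regret however many experts there are.

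### 3.5 Discussion

**Comparison with a known subspace.** Suppose the learner is given an $r$-dimensional space $V$ containing the columns of $A$. It can start with $4r$ donors in $V\cap[-2,2]^N$ that maximize the determinant of $\sum_fff^\top$ on $V$. By the exchange argument of Appendix D.1, every vector in $V\cap[-2,2]^N$ is a combination of these donors with $\|\beta\|_2\le1$. Proposition 2.1 then gives regret $12\sqrt{rT}+2\epsilon\sqrt{nT}$. Both extra factors in Theorem 3.1 are therefore caused by not knowing $V$.

**Some dependence on $n$ in the amplification is real.** For $\epsilon>0$, append $z_t$ unless it is within $3\epsilon$ of an earlier donor. The corresponding columns of $A$ are $\epsilon$-separated in a ball of radius $2$ and dimension at most $r$, so there are at most $(5/\epsilon)^r$ of them. Proposition 2.1 gives regret $O(\epsilon\sqrt{nT})$ once $n\ge\epsilon^{-2}(5/\epsilon)^r$. Hence the factor $\log^32n$ cannot simply be deleted from the lower bound.

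## 4 Conclusion

**Summary of contributions.** We answered the three questions of [13] in the negative. The replacement rates are tight up to constants for exact rank, up to a factor $O(\log^{3/2}2n)$ for approximate rank, and in the leading constant for bounded max-norm with unrestricted $N$. The low-rank upper bounds rest on one fact: every round has a synthetic control built online from a small pool of donors.

**What remains open.** We have not determined the exact dependence on $\log n$ in the error term of Theorem 3.1, or in $\mathcal R_{\max}(\gamma)$ when $\log N$ is much smaller than $T$.

## Appendix A. Related Works

**Low-rank experts.** For adversarial losses of rank $r$, [13] proves the bounds $O(r\sqrt T)$ and $\Omega(\sqrt{rT})$. It also establishes the rate in (Q2) for i.i.d. losses. The bound $O(\sqrt{rT\log T})$ of [15] uses a second-order method; see also [18].

The bounds of [10] address the same structures, but carry additional factors logarithmic in $N$. They are consistent with our lower bounds. In [4], regularizers are added to handle sums of structured losses, including a known subspace with Euclidean noise. Proposition 2.1 uses that device. The bounds of [8, 11] depend on the number of distinct or well-separated experts, which can be exponential in $r$.

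**Spanning sets.** Representations with bounded coefficients are known as barycentric spanners [3] and volumetric spanners [12]. The exchange step in Lemma 3.1 is the local search of [6]. Selecting vectors online by their leverage appears in [21], with a size depending on a condition number or on bit complexity. Amplification of entrywise error by $\sqrt r$ is familiar from misspecified linear bandits [17], where the features are known and feedback is partial.

**Lower bounds and triangular matrices.** The passage from trees to regret in Lemma E.1 is the argument of [5]. The halving tree of Lemma E.3 is close to the adversaries of [11, 13]. The factorization we use for it is taken from [9], and the resulting approximate rank bound for triangular matrices appears in [2].

The Hilbert kernel $1/(t-s)$ is the classical witness that triangular matrices have large max-norm [16]. Algorithm (1) turns that witness into a learner. Gaining a logarithm by averaging over time scales also occurs in selective prediction [19]. We are not aware of an earlier version of Lemma E.2.

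## Appendix B. Useful Facts Known from Literature

**Fact B.1 (Rank-one updates).** If $\Sigma$ is positive definite, then $\det(\Sigma\pm vv^\top)=(1\pm v^\top\Sigma^{-1}v)\det\Sigma$. We call $v^\top\Sigma^{-1}v$ the *leverage* of $v$.

**Fact B.2 (Brunn).** Among parallel hyperplane sections of an origin-symmetric convex body, the section through the origin has the largest volume.

**Fact B.3 (Khintchine [20]).** A sum $S$ of $b$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{b/2}$.

**Fact B.4 (Johnson–Lindenstrauss [14]).** Given $k\ge2$ vectors in a Euclidean unit ball and $r\ge1$, some linear map into $\mathbb R^r$ changes all their pairwise inner products by at most $C\sqrt{(\log k)/r}$. For $r\le C^2\log k$, the zero map suffices.

**Fact B.5 (Fejér means and Toeplitz matrices).** The Fejér means of a periodic function bounded by $B$ are bounded by $B$. If a trigonometric polynomial satisfies $|\sum_kw_ke^{\mathrm ik\theta}|\le B$ for all $\theta$, then the matrix $(w_{t-s})_{s,t\in[T]}$ has operator norm at most $B$.

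## Appendix C. Proof of Proposition 2.1

**Step 1: one round.** Let $x_{T+1}$ minimize $\Phi_T$. Let $W_t$ be the sum of $\|f\|_\infty^2$ over the donors appended in round $t$. Separate the old and new donors in the synthetic control. By Cauchy–Schwarz,
$$z_t=F_{t-1}\beta+q,\qquad\|\beta\|_2\le1,\qquad\|q\|_\infty\le\sqrt{W_t}+\tau.$$
Put $d=x_{t+1}-x_t$. Since $\|d\|_1\le2$,
$$\langle d,z_t\rangle\ge-\|F_{t-1}^\top d\|_2-2\sqrt{W_t}-\tau\|d\|_1.$$
First-order optimality of $x_t$ and Pinsker's inequality give
$$\Phi_{t-1}(x_{t+1})\ge\Phi_{t-1}(x_t)+\frac\lambda2\|F_{t-1}^\top d\|_2^2+\frac\mu2\|d\|_1^2.$$
Donors are never removed, so $\Phi_t(x)\ge\Phi_{t-1}(x)+\langle x,z_t\rangle$. Combining these inequalities,
$$\langle x_t,z_t\rangle\le\min\Phi_t-\min\Phi_{t-1}+\frac1{2\lambda}+2\sqrt{W_t}+\kappa,$$
where $\kappa=\max_{0\le s\le2}(\tau s-\mu s^2/2)$.

**Step 2: summing.** We have $\min\Phi_0\ge0$ and $\sum_t\sqrt{W_t}\le\sqrt{WT}$. For every expert $i$,
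$$\min\Phi_T\le\Phi_T(e_i)\le\sum_tZ_{it}+\frac{\lambda W}2+\mu\log N.$$
With $\lambda=\sqrt{T/W}$, we obtain $\mathrm{Reg}\le3\sqrt{WT}+\mu\log N+\kappa T$.

If $n=T$, then $\mu=0$ and $\kappa=2\tau$. If $n<T$, then $\log N\le2n$ and $\kappa\le\tau\sqrt{n/T}$. In both cases, $\mu\log N+\kappa T\le2\tau\sqrt{nT}$. ∎

## Appendix D. Proofs of Lemmas 3.1, 3.2 and Proposition 3.1

### D.1 Proof of Lemma 3.1

An appended round is its own synthetic control, so the tolerance is $\tau$. It remains to count the donors.

**Step 1: a bounded factorization.** Choose $\mathrm{rank}(A)$ rows of $A$ that span a parallelepiped of largest volume. By Cramer's rule, every row of $A$ is a combination of them with coefficients in $[-1,1]$. Also $\|A\|_\infty\le2$. After padding with zeros, the $t$-th column of $A$ is therefore $Uv_t$, where $U\in[-1,1]^{N\times r}$ and $v_t\in[-2,2]^r$.

For the analysis only, we maintain a set $S$ of at most $4r$ appended rounds, initially empty. Put
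$$\Sigma_S=\frac{\delta^2}rI+\sum_{s\in S}v_sv_s^\top.$$

**Step 2: small leverage gives a sparse synthetic control.** Suppose $v_t^\top\Sigma_S^{-1}v_t\le1$. Let $g=\Sigma_S^{-1}v_t$ and $\beta_s=\langle v_s,g\rangle$ for $s\in S$. Then
$$v_t=\sum_{s\in S}\beta_sv_s+\frac{\delta^2}rg,\qquad\|\beta\|_2^2+\frac{\delta^2}r\|g\|_2^2\le1.$$
Each row of $U$ has Euclidean norm at most $\sqrt r$, so $\|\frac{\delta^2}rUg\|_\infty\le\delta$. Since $|S|\le4r$, we have $\|\beta\|_1\le2\sqrt r$. Therefore
$$\Big\|z_t-\sum_{s\in S}\beta_sz_s\Big\|_\infty\le\delta+\epsilon(1+\|\beta\|_1)\le\tau,$$
and $z_t$ is not appended.

**Step 3: exchange.** When $z_t$ is appended, the leverage of $v_t$ thus exceeds one. Add $t$ to $S$, which at least doubles $\det\Sigma_S$.

If now $|S|=4r+1$, then some member has leverage below $1/4$, because $\sum_{s\in S}v_s^\top\Sigma_S^{-1}v_s\le r$. Remove that member from $S$. By Fact B.1, this multiplies the determinant by at least $3/4$.

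After $m$ donors, the arithmetic–geometric mean inequality gives
$$(3/2)^m\le\det\Big(\frac r{\delta^2}\Sigma_S\Big)\le\Big(1+\frac{16r^2}{\delta^2}\Big)^r.\qquad∎$$

### D.2 Proof of Lemma 3.2

**Step 1: the rule.** Start with no donors. Let $y_t$ be the current input and $V$ the span of the earlier inputs. Perform the following two operations.

1. If $y_t\notin V$, let $\phi$ be the linear functional on $V+\mathbb Ry_t$ that vanishes on $V$ and has $\phi(y_t)=1$. Append a maximizer of $\phi$ over $(V+\mathbb Ry_t)\cap[-1,1]^N$.
2. If $y_t$ is not a combination of the current donors with $\|\beta\|_2\le1$, append $y_t$.

The tolerance is zero. Let $b_1,\dots,b_k$ be the donors appended by the first operation, so $k\le r$. Let $m$ be the total number of donors. If $k=0$ then $m=0$, so assume $k\ge1$. All determinants and volumes below are computed in the coordinates given by $b_1,b_2,\dots$.

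**Step 2: the determinant is large.** Let $\Sigma$ be the sum of $ff^\top$ over the current donors, as a matrix on the current span. Appending $b_j$ replaces $\Sigma$ by $\mathrm{diag}(\Sigma,1)$ and leaves its determinant unchanged.

The combinations with $\|\beta\|_2\le1$ form the ellipsoid $\{y:y^\top\Sigma^{-1}y\le1\}$. Hence each donor appended by the second operation at least doubles the determinant. At the end, $\det\Sigma\ge2^{m-k}$.

**Step 3: the determinant is small.** Let $B_j=\mathrm{span}(b_1,\dots,b_j)\cap[-1,1]^N$. By the choice of $b_j$, the $j$-th coordinate lies in $[-1,1]$ throughout $B_j$. The section of $B_j$ where that coordinate vanishes is $B_{j-1}$. Fact B.2 gives $\mathrm{vol}(B_j)\le2\,\mathrm{vol}(B_{j-1})$, so $\mathrm{vol}(B_k)\le2^k$.

The final ellipsoid lies in $\sqrt m\,B_k$, because $\|\beta\|_1\le\sqrt m$. The Euclidean unit ball of $\mathbb R^k$ contains a cube of side $2/\sqrt k$. Comparing volumes,
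$$(2/\sqrt k)^k\sqrt{\det\Sigma}\le m^{k/2}2^k.$$
Thus $2^{m-k}\le(mk)^k$. With $u=m/k$, this reads $u\le1+\log_2u+2\log_2k$. Since $\log_2u\le1+u/2$, we get $u\le4\log_2(2k)$. ∎

### D.3 Proof of Proposition 3.1

**Step 1: controls at every scale.** Put $\delta_*=\max\{3\epsilon\sqrt r,\delta\}$ and $\delta_j=2^{-j}/r$. Let $J$ be the least $j\ge0$ with $\delta_j\le\delta_*$.

For each $j=0,\dots,J$, run the rule of Lemma 3.1 with parameter $\delta_j$. At the end of round $t$, it supplies a control $\hat z_t^{(j)}$ with
$$\|z_t-\hat z_t^{(j)}\|_\infty\le3\epsilon\sqrt r+\delta_j.$$
It uses at most $Cr(j+\log2r)$ donors. In particular, $\hat z_t^{(J)}$ is within $2\delta_*$ of $z_t$.

**Step 2: telescoping.** Write $\hat z_t^{(J)}=\sum_{j=0}^Jy_t^{(j)}$, where $y_t^{(0)}=\hat z_t^{(0)}$ and $y_t^{(j)}=\hat z_t^{(j)}-\hat z_t^{(j-1)}$ for $j\ge1$. The donors of level $0$ represent $y_t^{(0)}$ exactly, at cost $W^{(0)}=Cr\log2r$.

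For $1\le j\le J$, we have $3\epsilon\sqrt r<\delta_{j-1}$, so $\|y_t^{(j)}\|_\infty\le7\delta_j$. The whole sequence $(y_t^{(j)})_t$ lies in the span of the donors of levels $j-1$ and $j$. Its rank is therefore at most $r_j=\lceil Cr(j+\log2r)\rceil$.

Apply Lemma 3.2 online to $y_t^{(j)}/(7\delta_j)$, and multiply its donors by $7\delta_j$. There are at most $4r_j\log_2(2r_j)\le4r_j^2$ of them. They represent $y_t^{(j)}$ exactly, at cost $W^{(j)}=(14\delta_jr_j)^2$.

**Step 3: merging.** Let $\Gamma=\sum_{j=0}^J\sqrt{W^{(j)}}$ and $\theta_j=\sqrt{W^{(j)}}/\Gamma$. Multiply the donors representing $y^{(j)}$ by $\theta_j^{-1/2}$, and multiply their weights by $\theta_j^{1/2}$.

The union of these donors represents $\hat z_t^{(J)}$ with weights of squared norm at most $\sum_j\theta_j=1$. Its cost is $\sum_jW^{(j)}/\theta_j=\Gamma^2$. Finally,
$$\Gamma\le C\sqrt{r\log2r}+C\sum_{j\ge1}2^{-j}(j+\log2r)\le C\sqrt{r\log2r}.\qquad∎$$

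## Appendix E. Towards the Lower Bounds: Trees with Simple Paths

**Definition E.1.** A *tree of depth $m$ and margin $a$* on a set $X$ assigns to each $\sigma\in\{\pm1\}^m$ a point $\xi_\sigma\in X$ and functions $f_1^\sigma,\dots,f_m^\sigma:X\to[-1,1]$, such that for every $j$:

- $f_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_{j-1}$;
- $\sigma_jf_j^\sigma(\xi_\sigma)\ge a$.

The *path matrix* of $\sigma$ has entries $f_j^\sigma(\xi_{\sigma'})$, with rows indexed by $\sigma'\in\{\pm1\}^m$ and columns by $j\in[m]$.

### E.1 From Trees to Regret

**Lemma E.1.** *Suppose there is a tree of depth $m\le n$ and margin $a$, all of whose path matrices satisfy Property 3.1 (respectively, Property 3.2). Then the corresponding minimax regret is at least $\frac a2\sqrt{mT}$. If $m=T$, it is at least $aT$.*

*Proof.* Use the $2^m\le N$ points $\xi_\sigma$ as experts, repeating some if necessary. Form $m$ consecutive blocks of $b=\lfloor T/m\rfloor$ rounds, and give zero loss in the leftover rounds.

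Draw independent uniform signs $\omega_t$. Let $S_j$ be their sum over block $j$, and let $\sigma_j$ be the sign of $S_j$, with $+1$ for ties. In block $j$, set $z_t=-\omega_tf_j^\sigma$.

The resulting matrix is generated independently of the learner. It arises from one path matrix by repeating rows and columns, changing signs of columns, and adding zero columns. These operations preserve both properties.

The function $f_j^\sigma$ is determined before block $j$ begins, so every learner has expected loss zero. The expert $\xi_\sigma$ has loss
$$-\sum_jS_jf_j^\sigma(\xi_\sigma)\le-a\sum_j|S_j|.$$
By Fact B.3 and $b\ge T/(2m)$, the expected regret is at least $am\sqrt{b/2}\ge\frac a2\sqrt{mT}$. If $m=T$, then $|S_j|=1$, which gives $aT$. ∎

### E.2 A Tree of Depth $r\log r$ with Paths of Rank $r$

**Lemma E.2.** *Let $h\ge1$, $D=2^h$ and $1\le m\le\lceil hD/120\rceil$. There is a tree of depth $m$ and margin $1/9$ whose path matrices have rank at most $2D$.*

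The idea is to reuse dimensions. We build pairs of functions that are never large at the same point, so their sum and difference stay bounded. On the points not yet eliminated, taking sums and differences expands volume. This creates new uncertainty without increasing the rank.

*Proof.* Let $X=[-1,1]^D$. We describe a deterministic procedure that reads signs $\sigma_1,\sigma_2,\dots$ one at a time. It maintains a set $\Omega\subseteq X$ of positive volume, initially $X$.

**Step 1: cuts.** A *cut* takes a measurable function $f$ with $|f|\le3/2$ on $\Omega$. It shrinks $\Omega$ and returns a center $o\in\{\pm\frac12\}$. Let $p_+$ and $p_-$ be the fractions of the volume of $\Omega$ on which $f\ge\frac12$ and $f\le-\frac12$, respectively.

- If $p_+<0.01$, keep $\Omega\cap\{f<\frac12\}$ and return $o=-\frac12$.
- Otherwise, if $p_-<0.01$, keep $\Omega\cap\{f>-\frac12\}$ and return $o=\frac12$.
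- Otherwise, the cut *branches*. If this is the $j$-th branching cut, record $f_j^\sigma=\frac29f$ and then read $\sigma_j$. Keep $\Omega\cap\{\sigma_jf\ge\frac12\}$ and return $o=\sigma_j/2$.

In every case, $|f-o|\le1$ on the new $\Omega$. A branching cut retains at least a fraction $0.01$ of the volume. Any other cut retains at least a fraction $0.99$.

**Step 2: the recursion.** Take a complete binary tree of height $h$ whose leaves are the coordinates $1,\dots,D$. Processing a node $\nu$ of height $\ell$ produces functions $y_\nu,w_\nu:X\to\mathbb R^{2^\ell}$, as follows.

1. Let $\Omega_\nu^{\rm in}$ be the current $\Omega$, and let $\chi_\nu$ be its indicator function.
2. If $\nu$ is the leaf $i$, set $y_\nu(\xi)=\xi_i\chi_\nu(\xi)$. Otherwise, process the left child $L$, then the right child $R$, and set
$$y_\nu=\tfrac34\,(w_L+w_R,\ w_L-w_R).$$
3. Apply a cut to each coordinate of $y_\nu$ in turn. Let $o_\nu$ be the vector of returned centers, and let $\Omega_\nu^{\rm out}$ be the resulting $\Omega$.
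4. Set $w_\nu=y_\nu-o_\nu\chi_\nu$.

The procedure consists of processing the root.

**Step 3: boundedness.** We show by induction on the height that all cuts are legal, and that:

- (a) $y_\nu$ and $w_\nu$ vanish outside $\Omega_\nu^{\rm in}$;
- (b) $\|w_\nu(\xi)\|_\infty\le1$ for $\xi\in\Omega_\nu^{\rm out}$;
- (c) $\|y_\nu(\xi)\|_\infty\le\frac92$ and $\|w_\nu(\xi)\|_\infty\le5$ for all $\xi\in X$.

At a leaf, $|y_\nu|\le1$ and the claims are immediate. At an internal node,
$$\Omega_\nu^{\rm in}=\Omega_L^{\rm in}\supseteq\Omega_L^{\rm out}=\Omega_R^{\rm in}\supseteq\Omega_R^{\rm out},$$
which gives (a). On $\Omega_R^{\rm out}$, both $w_L$ and $w_R$ are bounded by $1$, so $y_\nu$ is bounded by $\frac32$. The cuts at $\nu$ are therefore legal, and they give (b).

For (c), if $\xi\notin\Omega_L^{\rm out}$, then $w_R(\xi)=0$ by (a). If $\xi\in\Omega_L^{\rm out}$, then $\|w_L(\xi)\|_\infty\le1$ by (b). In either case, $\|y_\nu(\xi)\|_\infty\le\frac34(5+1)=\frac92$. Hence $\|w_\nu(\xi)\|_\infty\le\frac92+\frac12=5$.

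**Step 4: rank.** Each $\chi_\nu$ equals $\chi_i$ for the leftmost leaf $i$ below $\nu$. Thus, for a fixed sign sequence, every coordinate of every $y_\nu$ lies in the span of the $2D$ functions $\chi_i(\xi)$ and $\xi_i\chi_i(\xi)$, $i\in[D]$.

**Step 5: many cuts branch.** Let $\Omega^*$ be the final set. Every $\chi_\nu$ equals one on $\Omega^*$. On this set, $w_\nu$ therefore agrees with an affine function of the coordinates below $\nu$. Its linear part $K_\ell$ is given by $K_0=1$ and
$$K_\ell=\frac34\begin{pmatrix}K_{\ell-1}&K_{\ell-1}\\K_{\ell-1}&-K_{\ell-1}\end{pmatrix}.$$
Then $K_h^\top K_h=(9/8)^hI$, so $|\det K_h|=(9/8)^{hD/2}$. By (b), the affine function at the root maps $\Omega^*$ into $[-1,1]^D$. Hence
$$\mathrm{vol}(\Omega^*)/\mathrm{vol}(X)\le(9/8)^{-hD/2}.$$
There are $(h+1)D\le2hD$ cuts. If $J$ of them branch, the same ratio is at least $0.01^J\cdot0.99^{2hD}$. Therefore
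$$J\log100\ge hD\big(\tfrac12\log\tfrac98+2\log0.99\big)\ge0.0387\,hD.$$
So $J\ge hD/120$ for every sign sequence.

**Step 6: the tree.** Given $\sigma\in\{\pm1\}^m$, extend it by $+1$'s and run the procedure. By Step 5, the functions $f_1^\sigma,\dots,f_m^\sigma$ are all defined, and $f_j^\sigma$ is recorded before $\sigma_j$ is read. By (c), they take values in $[-1,1]$.

Let $\xi_\sigma$ be any point of the nonempty set $\Omega^*$. Then $\sigma_jf_j^\sigma(\xi_\sigma)\ge\frac29\cdot\frac12=\frac19$. Step 4 gives the rank bound. ∎

### E.3 The Halving Tree

**Lemma E.3.** *For every $a\in(0,1]$, there is a tree of depth $n$ and margin $a$ whose path matrices:*

1. *satisfy Property 3.2 with $\gamma=a(3+H_n/\pi)$;*
2. *for every $r\ge1$, are entrywise within $C_1a\log^{3/2}(2n)/\sqrt r$ of a matrix of rank at most $r$, where $C_1$ is an absolute constant.*

*Proof.* Take $X=\{\pm1\}^n$, $\xi_\sigma=\sigma$, and
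$$f_j^\sigma(\xi)=a\,\xi_j\,\mathbf 1\{\xi_i=\sigma_i\text{ for all }i<j\}.$$
The margin is $a$. Let $d$ be the first index at which $\xi$ and $\sigma$ differ, with $d=n+1$ if there is none. Then $f_j^\sigma(\xi)=a\sigma_jG_{dj}$, where
$$G_{dj}=\mathbf 1\{j\le d\}-2\cdot\mathbf 1\{j=d\},\qquad d\in[n+1],\ j\in[n].$$
It thus suffices to factor and approximate $G$.

Let $q_k=4^{-k}\binom{2k}k$. These are the coefficients of $(1-x)^{-1/2}$, and Wallis' inequality gives $q_k^2\le1/(\pi k)$ for $k\ge1$. Let $Q$ be the lower triangular matrix of order $n+1$ with $Q_{dj}=q_{d-j}$. Squaring the generating function shows that $(Q^2)_{dj}=\mathbf 1\{j\le d\}$. Hence
$$G_{dj}=\big\langle(Q_{d,\cdot},\sqrt2e_d),\ (Q_{\cdot,j},-\sqrt2e_j)\big\rangle.$$
Each of these $2n+1$ vectors has squared norm at most $2+\sum_{k=0}^nq_k^2\le3+H_n/\pi$. Rescaling proves the first claim.

Applying Fact B.4 to the rescaled vectors gives a matrix of rank at most $r$ within $C(3+H_n/\pi)\sqrt{\log(2n+1)/r}$ of $G$. This proves the second claim. ∎

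## Appendix F. Proof of Theorem 3.1

**Upper bound.** Apply Proposition 2.1 to the rule of Proposition 3.1 with $\delta=n^{-1/2}$. This gives
$$\mathrm{Reg}\le C\sqrt{rT\log2r}+12\epsilon\sqrt{rnT}+4\sqrt T.$$
When $\sqrt{nT}$ is smaller, use exponential weights instead.

**Lower bound, rank term.** If $r\ge4$, let $h$ be the largest integer with $2^{h+1}\le r$. Then $h2^h\ge cr\log2r$. Apply Lemma E.2 with $m=\min\{n,\lceil h2^h/120\rceil\}$, and then Lemma E.1, to get
$$\mathcal R(r,\epsilon)\ge\mathcal R(r,0)\ge c\sqrt{T\min\{n,r\log2r\}}.\tag{2}$$
If $r\le3$, the depth-one tree $f_1(\xi)=\xi$ on $\{\pm1\}$ has rank one and margin one. It gives (2) as well.

**Lower bound, error term.** For $\epsilon>0$, apply Lemma E.3 with
$$a=\min\Big\{1,\frac{\epsilon\sqrt r}{C_1\log^{3/2}2n}\Big\}.$$
The path matrices satisfy Property 3.1, so Lemma E.1 gives
$$\mathcal R(r,\epsilon)\ge c\sqrt{T\min\{n,\ \epsilon^2rn/\log^32n\}}.\tag{3}$$
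The larger of (2) and (3) is at least a constant multiple of the claimed bound. ∎

## Appendix G. Proof of Theorem 3.2

**Step 1: a Hilbert-type inequality.** Extend the weights of Section 3.4 by $w_0=0$ and $w_{-k}=-w_k$. Then
$$\sum_{k\in\mathbb Z}w_ke^{\mathrm ik\theta}=2\mathrm i\sum_{k=1}^M\Big(1-\frac kM\Big)\frac{\sin k\theta}k.$$
This is $\mathrm i$ times a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$. By Fact B.5, the matrix $(w_{t-s})_{s,t\in[T]}$ has operator norm at most $\pi$. Apply this to each coordinate of the factorization and use Cauchy–Schwarz:
$$\sum_{s,t\in[T]}w_{t-s}\langle u_{i_s},v_t\rangle\le\pi\Big(\sum_s\|u_{i_s}\|_2^2\Big)^{1/2}\Big(\sum_t\|v_t\|_2^2\Big)^{1/2}\le\pi\gamma T.$$
Since $w$ is odd, this says
$$\sum_{1\le s<t\le T}w_{t-s}Z_{i_st}\le\pi\gamma T+\sum_{1\le t<s\le T}w_{s-t}Z_{i_st}.\tag{4}$$
The left side weighs the leaders' future losses. The sum on the right weighs their past losses.

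**Step 2: comparison with the learner and with an expert.** Note that $|Z_{it}|\le\gamma$, and that
$$\sum_{t\ge1}\sum_{k\ge t}w_k=\sum_{k\ge1}kw_k\le M/2.$$
By (1), bounding the terms with $t-k\le0$ in this way,
$$(H_M-1)\sum_t\langle x_t,z_t\rangle\le\sum_{1\le s<t\le T}w_{t-s}Z_{i_st}+\frac{\gamma M}2.$$
For any expert $i$, the definition of $i_s$ gives
$$\sum_{1\le t<s\le T}w_{s-t}Z_{i_st}\le\sum_{t=1}^TZ_{it}\sum_{k=1}^{T-t}w_k\le(H_M-1)\sum_tZ_{it}+\frac{\gamma M}2.$$
Together with (4), these yield $(H_M-1)\,\mathrm{Reg}\le\gamma(\pi T+M)$.

**Step 3: the lower bound.** Apply Lemma E.3 with $a=\min\{1,\gamma/(3+H_n/\pi)\}$. Its path matrices satisfy Property 3.2. Lemma E.1 gives $\mathcal R_{\max}(\gamma)\ge\frac a2\sqrt{nT}$. If $N\ge2^T$, then $n=T$ and it gives $\mathcal R_{\max}(\gamma)\ge aT$.

**Step 4: concluding the proof.** Choose $M=\lceil T/\log T\rceil$. Then $M=o(T)$ and $H_M-1=(1+o(1))\log T$. For fixed $\gamma$, the upper bound, which holds for all $N$, and the lower bound for $N\ge2^T$ are both $(\pi+o(1))\gamma T/\log T$. ∎
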